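# MINIMIZATION PROBLEMS WITH A SMOOTH INCREASING COST FUNCTION: POROSITY AND PARITY

Claude

*Autonomous unpublished manuscript*

We study the problem $f(x)\to\min$, $x\in K$, where $K$ is a closed subset of the unit ball of a separable reflexive ordered Banach space with a monotone norm, and $f$ is an increasing function of class $C^{k,\alpha}$, $k+\alpha>1$, on a larger ball. We prove a dichotomy. Either, for every $K$, the problem is well posed outside a σ-porous set of functions, or only a σ-porous set of functions has a minimizer on the positive part of the unit sphere. In a separable infinite-dimensional space $L_p$, $1<p<\infty$, the first alternative holds for the class $C^k$, $k\ge2$, if and only if $k<p$ or $p$ is an odd integer.

## 1. Introduction

A function $f$ defined on a subset of an ordered Banach space $X$ is *increasing* if $x\le y$ implies $f(x)\le f(y)$. For such a function and a closed set $K$, consider the problem

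$$f(x)\longrightarrow\min,\qquad x\in K. \tag{1.1}$$

Rubinov and Zaslavski [13] proved that (1.1) has a solution for a generic member of several spaces of increasing functions, and Zaslavski [19] showed that the exceptional sets are σ-porous. These theorems apply, in particular, to all bounded closed subsets of a reflexive space with a monotone norm. They rest on perturbations built from the nonsmooth functional $\lambda(x)=\inf\{\|y\|:y\ge x\}$.

The increasing functions of economic models are often assumed to be twice differentiable. We therefore ask whether generic existence persists in spaces of *smooth* increasing functions.

Without monotonicity, smoothness makes no difference. By Stegall's theorem [14], a lower semicontinuous function with finite infimum on a bounded closed subset of a reflexive space gives a well-posed problem after the addition of a suitable, arbitrarily small linear functional. That functional need not be positive, and positive functionals are known to be a limited tool when the cone has no bounded base [4]. The smooth principles of Borwein and Preiss [3] and of Deville, Godefroy, and Zizler [6], the porosity theorem of Deville and Revalski [7], and their recent variants [1, 15] do not supply increasing perturbations either.

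We answer the question for bounded closed sets in separable reflexive spaces with a monotone norm, and for all classes $C^{k,\alpha}$ with $k+\alpha>1$. Let $S_+$ be the positive part of the unit sphere. If the class contains one increasing function $g$ with $\inf_{S_+}g>g(0)$, then on each $K$ most problems are well posed. If it does not, then most problems on $S_+$ have no solution (Theorem 4.1).

We decide which case occurs for all separable infinite-dimensional spaces $L_p$, $1<p<\infty$ (Theorem 4.2). In $L_2$, generic existence holds for $C^{1,1}$ costs and gives way to generic nonexistence for $C^2$ costs. In $L_3$, it holds at every order of smoothness. This reverses the parity familiar from the work of Kurzweil [10] and Bonic and Frampton [2], by which these spaces have a $C^\infty$ bump function exactly when $p$ is even.

The role of odd integers is not peculiar to $L_p$. If generic existence holds at every order, then each weakly null sequence in $S_+$ has a subsequence equivalent to the basis of $\ell_m$ with $m$ odd (Theorem 5.1). This is a counterpart of Deville's theorem [5] that an infinite-dimensional space with a $C^\infty$ bump function contains $c_0$ or $\ell_m$ with $m$ even.

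We use porosity with respect to a pair of metrics, as defined in [18]. Let $d_1\le d_2$ be metrics on a set $Y$, and let $B_{d}(y,r)$ denote a closed ball. A set $E\subset Y$ is *porous with respect to* $(d_1,d_2)$ if there are $\beta\in(0,1)$ and $r_0>0$ such that, whenever $y\in Y$ and $0<r\le r_0$, some $z\in B_{d_2}(y,r)$ satisfies $B_{d_1}(z,\beta r)\cap E=\emptyset$. Countable unions of such sets are *σ-porous*. They are of the first category in $(Y,d_2)$.

Section 2 studies the functions $g$ mentioned above. Section 3 contains the variational principle behind our existence results, and Sections 4 and 5 contain the main theorems.

## 2. Well-posedness and separating functions

Throughout, $X$ is a real Banach space ordered by a closed convex cone $X_+\ne\{0\}$, and the norm is *monotone*: $0\le x\le y$ implies $\|x\|\le\|y\|$. In particular, $X_+\cap(-X_+)=\{0\}$. When $X$ is reflexive, the following property holds (see [19, Section 2]):

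(A) every norm bounded monotone sequence converges.

Set

$$
\begin{gathered}
B=\{x:\|x\|\le1\},\qquad U=\{x:\|x\|<2\},\qquad S_+=\{x\in X_+:\|x\|=1\},\\
\Phi=\{\phi\in X^*:\|\phi\|\le1,\ \phi\ge0\text{ on }X_+\}.
\end{gathered}\tag{2.1}
$$

The functional $\lambda$ of [13, 19] is sublinear and increasing. By the Hahn–Banach theorem,

$$\lambda(x)=\operatorname{dist}(-x,X_+)=\max\{\phi(x):\phi\in\Phi\}. \tag{2.2}$$

It vanishes exactly on $-X_+$ and coincides with the norm on $X_+$.

Problem (1.1) is *well posed* if it has a unique solution and every minimizing sequence converges to this solution in norm. An increasing function $g:U\to\mathbb R$ is *separating* if

$$\inf\{g(x):x\in S_+\}>g(0). \tag{2.3}$$

After a translation, a separating function also detects positive vectors of small norm.

**Proposition 2.1.** *Assume (A), and let $g$ be continuous and separating. Then there is $w\in X_+$ with $\|w\|<1$ such that the function $\psi(x)=g(w+x)-g(w)$ has the following property:*

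(S) *if $u_n\in X_+\cap B$ and $\psi(u_n)\to0$, then $\|u_n\|\to0$.*

*Proof.* Put $w_0=0$ and $b_0=\inf_{S_+}g$. Given $w_n$ and $b_n>g(w_n)$, let

$$W_n=\{x\in U:x\ge w_n,\ g(x)<b_n\},\qquad \rho_n=\sup_{x\in W_n}\|x-w_n\|.$$

Choose $w_{n+1}\in W_n$ with $\|w_{n+1}-w_n\|\ge\rho_n/2$, and then choose $b_{n+1}\in(g(w_{n+1}),b_n)$. The sets $W_n$ decrease. They lie in the open unit ball, because $g(x)\ge g(x/\|x\|)\ge b_0$ whenever $x\in U\cap X_+$ and $\|x\|\ge1$.

By (A), the increasing sequence $\{w_n\}$ has a limit $w$, so $\rho_n\to0$. For every $n$, we have $w\ge w_n$ and $g(w)\le b_{n+1}<b_n$. Thus $w\in W_n$, and in particular $\|w\|<1$. If $u\in X_+\cap B$ and $\psi(u)<b_n-g(w)$, then $w+u\in W_n$ and hence $\|u\|\le2\rho_n$. This gives (S). □

We turn to an obstruction to (2.3). Let $1<p<\infty$. We say that $g$ has an *expansion of order $p$* at $x$ if

$$g(x+h)=g(x)+\sum_{1\le j\le p}P_j(h)+o(\|h\|^p), \tag{2.4}$$

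where each $P_j$ is a continuous $j$-homogeneous polynomial. We use the classical fact that a continuous $j$-homogeneous polynomial on $\ell_p$, with $1\le j<p$, tends to zero along the unit vector basis [2, 11].

**Lemma 2.2.** *Let $\{e_n\}\subset X_+$ be equivalent to the unit vector basis of $\ell_p$, and let $g:U\to\mathbb R$ satisfy (2.4) at $x\in U$. Put $c(x)=\limsup_nP_p(e_n)$ if $p$ is an integer, and $c(x)=0$ otherwise. Then*

$$\limsup_{n\to\infty}\big(g(x+te_n)-g(x)\big)=c(x)t^p+o(t^p)\quad\text{as }t\downarrow0. \tag{2.5}$$

*Moreover, $c(x)\le0$ if $p$ is even and $g$ is increasing near $x$, and also if $p$ is odd and $g$ is convex.*

*Proof.* Substitute $h=\pm te_n$ in (2.4). The remainder is $o(t^p)$ uniformly in $n$, and the terms of degree less than $p$ tend to zero as $n\to\infty$. This gives (2.5).

For even $p$, it also gives

$$\limsup_n\big(g(x-te_n)-g(x)\big)=c(x)t^p+o(t^p).$$

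If $g$ is increasing near $x$, the left-hand side is nonpositive for small $t$. For odd $p$, we get

$$\liminf_n\big(g(x-te_n)-g(x)\big)=-c(x)t^p+o(t^p).$$

If $g$ is convex, the left-hand side is at least $\lim_n(-tP_1(e_n))=0$. In both cases $c(x)\le0$. □

The next proof adapts the stepping argument of [2, 10].

**Proposition 2.3.** *Let $1<p<\infty$, and assume that $X_+$ contains a sequence equivalent to the unit vector basis of $\ell_p$. Let $g:U\to\mathbb R$ be increasing and have an expansion of order $p$ at every point. If $p$ is not an odd integer, or if $g$ is convex, then $\inf_{S_+}g=g(0)$.*

*Proof.* Let $\{e_n\}$ be the sequence, and let $Ta=\sum a_ne_n$ be the corresponding isomorphic embedding of $\ell_p$. For $\epsilon>0$, the set

$$Z=\{a\in\ell_p:a\ge0,\ \|Ta\|\le1,\ g(Ta)\le g(0)+\epsilon\|a\|_p^p\}$$

is closed and bounded and contains $0$. For $0\le a\le b$, we have

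$$\|b-a\|_p^p\le\|b\|_p^p-\|a\|_p^p. \tag{2.6}$$

Every nonempty chain in $Z$ is therefore a Cauchy net, and its limit is an upper bound in $Z$. By Zorn's lemma, $Z$ has a maximal element $a$.

Suppose that $\|Ta\|<1$. By Lemma 2.2, there are $t>0$ and $n$ such that

$$\|Ta+te_n\|\le1,\qquad g(Ta+te_n)\le g(Ta)+\epsilon t^p.$$

By (2.6), raising the $n$th coordinate of $a$ by $t$ produces a larger element of $Z$, a contradiction. Hence $Ta\in S_+$, and

$$g(0)\le\inf_{S_+}g\le g(0)+\epsilon\|T^{-1}\|^p.$$

Let $\epsilon\to0$. □

*Remark 2.4.* In $\ell_2$, we have $\lambda(x)=\|x^+\|$. By Proposition 2.3, every twice Fréchet differentiable increasing function $g$ on $U$ satisfies $\sup_B|g-\lambda|\ge1/2$. Thus the perturbations of [13, 19] cannot be smoothed within the increasing functions. Wells [17] found a related obstruction for functions which need not be increasing but have a uniformly continuous second derivative.

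## 3. A variational principle

In this section, $X$ is separable and reflexive, and $K\subset B$ is nonempty and closed. Fix an increasing Fréchet differentiable function $\psi$ on a neighborhood of $B$. Assume that $\psi(0)=0$, that (S) holds, and that $D\psi$ is bounded and uniformly continuous on $B$. Our perturbations are the following increasing functions on $U$:

$$\mathcal H=\Phi\cup\{x\mapsto\psi(t(x-v)):0<t\le1/3,\ v\in B\}. \tag{3.1}$$

The function $\psi$ is not required to have a local minimum anywhere.

As in [9, 19], let $\mathcal A$ be a set with two metrics $d_w\le d_s$. Let a lower semicontinuous function $f_a:K\to\mathbb R\cup\{+\infty\}$ be given for each $a\in\mathcal A$. We make the following hypotheses, in which $C\ge1$ is a constant:

(H1) $\inf(f_a)$ is finite for each $a\in\mathcal A$;

(H2) $f_a\le f_b+Cd_w(a,b)$ on $K$ for all $a,b\in\mathcal A$;

(H3) for each $a\in\mathcal A$, $h\in\mathcal H$, and $s\in(0,1]$, there is $\bar a\in\mathcal A$ such that $f_{\bar a}=f_a+sh$ on $K$ and $d_s(a,\bar a)\le Cs$.

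**Theorem 3.1.** *Under these assumptions, the set of all $a\in\mathcal A$ for which the minimization problem for $f_a$ on $K$ is not well posed is σ-porous with respect to $(d_w,d_s)$.*

We first give a test for porosity.

**Lemma 3.2.** *Let $E\subset\mathcal A$ and $\kappa>0$. Suppose that for each $a\in E$ and $\delta>0$ there are $h\in\mathcal H$ and $\bar x\in K$ such that*

1. *$f_a(\bar x)\le\inf(f_a)+\delta$;*
2. *for every $b\in E$, some minimizing sequence $\{y_n\}$ of $f_b$ satisfies $\liminf_nh(y_n)\ge h(\bar x)+\kappa$.*

*Then $E$ is porous with respect to $(d_w,d_s)$.*

*Proof.* Choose $\beta\in(0,1)$ with $5C^2\beta<\kappa$. Let $a_0\in\mathcal A$ and $r\in(0,1]$. If $B_{d_w}(a_0,\beta r)$ misses $E$, we are done. Otherwise, take $a\in E$ in this ball, and take $h$ and $\bar x$ for $\delta=C\beta r$. Put $s=r/C$. By (H3), there is $\bar a$ with $f_{\bar a}=f_{a_0}+sh$ and $d_s(a_0,\bar a)\le r$.

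Suppose that $b\in E\cap B_{d_w}(\bar a,\beta r)$. By (H2),

$$f_a+sh-2\delta\le f_b\le f_a+sh+2\delta.$$

Evaluating the first inequality along $\{y_n\}$ and the second at $\bar x$, we obtain

$$\inf(f_a)+sh(\bar x)+s\kappa-2\delta\le\inf(f_b)\le\inf(f_a)+sh(\bar x)+3\delta.$$

Thus $s\kappa\le5\delta$, that is, $\kappa\le5C^2\beta$. This contradiction shows that $B_{d_w}(\bar a,\beta r)$ misses $E$. □

*Proof of Theorem 3.1.* We define two exceptional sets and use separability to cut them into porous pieces, in the manner of Preiss and Zajíček [12].

Let $E_1$ consist of all $a$ for which $f_a$ has minimizing sequences $\{x_n\}$ and $\{y_n\}$ such that, for some $z$,

$$y_n\to z\text{ weakly},\qquad\limsup_n\lambda(z-x_n)>0. \tag{3.2}$$

Let $E_2$ consist of all $a$ for which there are a minimizing sequence $x_n=z+u_n$ of $f_a$ and a rational $t\in(0,1/3]$ such that

$$u_n\to0\text{ weakly},\qquad\limsup_nD\psi(tu_n)u_n>0. \tag{3.3}$$

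In both cases $z\in B$, although $z$ need not belong to $K$. In (3.3), $\|u_n\|\le2$.

*Step 1. The set $E_1$ is σ-porous.* For each $a\in E_1$, fix $x_n^a$, $y_n^a$, and $z_a$ as in (3.2). After passing to a subsequence, we have $\lambda(z_a-x_n^a)>2/j$ for all $n$ and some integer $j=j(a)\ge1$. Since $X$ is separable, $E_1$ is a countable union of sets $E$ on which $j$ is constant and $\|z_a-z_b\|\le1/j$ for all $a,b\in E$.

Given $a\in E$ and $\delta>0$, take $\bar x=x_m^a$ with $f_a(\bar x)\le\inf(f_a)+\delta$. By (2.2), some $\phi\in\Phi$ satisfies $\phi(z_a-\bar x)>2/j$. For every $b\in E$,

$$\lim_n\phi(y_n^b)=\phi(z_b)\ge\phi(\bar x)+1/j.$$

By Lemma 3.2, $E$ is porous.

*Step 2. The set $E_2$ is σ-porous.* It is enough to treat those $a$ for which (3.3) holds with a fixed $t$. Put $G(x)=\psi(tx)$, and let $L$ be a Lipschitz constant of $G$ on $3B$. For each such $a$, fix $x_n^a=z_a+u_n^a$ as in (3.3). Passing to a subsequence, we arrange that

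$$G(u_n^a)\to\gamma_a,\qquad DG(u_n^a)\to\xi_a\text{ weakly in }X^*,\qquad DG(u_n^a)u_n^a\ge1/j\quad\text{for all }n, \tag{3.4}$$

where $j=j(a)\ge1$ is an integer. We may fix $j$ as well.

By the uniform continuity of $DG$, there is $\theta\in(0,1/2)$ such that, with $\kappa=\theta/(8j)$,

$$|G(u-\theta u')-G(u)+\theta DG(u)u'|\le\kappa\qquad\text{for all }u,u'\in2B. \tag{3.5}$$

The space $X\times\mathbb R\times X^*$ is separable. Hence the remaining parameters form a countable union of sets $E$ such that, for $a,b\in E$,

$$L\|z_a-z_b\|\le\kappa,\qquad|\gamma_a-\gamma_b|\le\kappa,\qquad2\theta\|\xi_a-\xi_b\|\le\kappa. \tag{3.6}$$

Let $a\in E$ and $\delta>0$. Since $\{u_n^a\}$ is weakly null, we can choose $m$ so large that $\bar u=u_m^a$ and $\bar x=z_a+\bar u$ satisfy

$$f_a(\bar x)\le\inf(f_a)+\delta,\qquad G(\bar u)\le\gamma_a+\kappa,\qquad\theta\xi_a(\bar u)\le\kappa. \tag{3.7}$$

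The point $v=z_a+\theta\bar u=(1-\theta)z_a+\theta\bar x$ lies in $B$, so $h(x)=G(x-v)$ belongs to $\mathcal H$. By (3.4), (3.5), and (3.7),

$$h(\bar x)=G(\bar u-\theta\bar u)\le G(\bar u)-8\kappa+\kappa\le\gamma_a-6\kappa. \tag{3.8}$$

For $b\in E$, inequalities (3.6) and (3.5) give

$$h(x_n^b)\ge G(u_n^b-\theta\bar u)-\kappa\ge G(u_n^b)-\theta DG(u_n^b)\bar u-2\kappa.$$

By (3.6) and (3.7), $\theta\xi_b(\bar u)\le2\kappa$. Therefore

$$\liminf_nh(x_n^b)\ge\gamma_b-4\kappa\ge\gamma_a-5\kappa\ge h(\bar x)+\kappa.$$

By Lemma 3.2, $E$ is porous.

*Step 3. If $a\notin E_1\cup E_2$, the problem is well posed.* Let $x_n=z+u_n$ be a minimizing sequence which converges weakly to $z$. Since $a\notin E_1$,

$$\operatorname{dist}(u_n,X_+)=\lambda(z-x_n)\to0. \tag{3.9}$$

Since $a\notin E_2$, we have $\limsup_nD\psi(tu_n)u_n\le0$ for all rational $t\in(0,1/3]$. By the uniform continuity of $D\psi$, this holds for all $t\in[0,1/3]$. The integrands below are uniformly bounded, so Fatou's lemma gives

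$$\limsup_n\psi(u_n/3)=\limsup_n\int_0^{1/3}D\psi(tu_n)u_n\,dt\le0. \tag{3.10}$$

By (3.9), there are $u_n'\in X_+$ with $\|u_n'-u_n/3\|\to0$. For large $n$, they belong to $B$, and

$$0\le\psi(u_n')\le\psi(u_n/3)+o(1).$$

Now (3.10) and (S) imply that $u_n'\to0$. Thus $x_n\to z$ in norm, so $z\in K$ and $z$ is a solution.

If $z$ and $z'$ are two solutions, then the failure of (3.2) for constant sequences gives $z\le z'\le z$, so $z=z'$. By reflexivity, every minimizing sequence has a weakly convergent subsequence, and we have shown that this subsequence converges in norm to the unique solution. Hence the problem is well posed. □

## 4. Spaces of smooth increasing functions

Let $k\ge1$ be an integer and let $\alpha\in[0,1]$. **We always assume that $k+\alpha>1$.** Denote by $C^{k,\alpha}$ the Banach space of all $k$ times continuously Fréchet differentiable functions $f:U\to\mathbb R$ with finite norm

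$$\|f\|_{k,\alpha}=\sum_{j=0}^k\sup_U\|D^jf\|+\sup_{x\ne y}\frac{\|D^kf(x)-D^kf(y)\|}{\|x-y\|^\alpha}. \tag{4.1}$$

The last term is omitted when $\alpha=0$, and the class $C^k$ of the introduction is $C^{k,0}$. Every $f\in C^{k,\alpha}$ has a uniformly continuous first derivative.

Let $\mathcal M^{k,\alpha}$ be the set of increasing functions in $C^{k,\alpha}$, and let $\mathcal M^{k,\alpha}_{\rm co}$ be the set of its convex members. We use the metrics

$$d_s(f,g)=\|f-g\|_{k,\alpha},\qquad d_w(f,g)=\sup_U|f-g|. \tag{4.2}$$

Both sets are complete under $d_s$. For $\mathcal A$ equal to either of them, consider the following properties, with porosity taken with respect to $(d_w,d_s)$:

(W) for every nonempty closed $K\subset B$, the functions $f\in\mathcal A$ for which (1.1) is not well posed form a σ-porous set;

(N) the functions $f\in\mathcal A$ which attain their infimum on $S_+$ form a σ-porous set.

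By Baire's theorem, (W) and (N) exclude each other.

**Theorem 4.1.** *Let $X$ be separable and reflexive, and let $\mathcal A$ be $\mathcal M^{k,\alpha}$ or $\mathcal M^{k,\alpha}_{\rm co}$. If $\mathcal A$ contains a separating function, then (W) holds. Otherwise, (N) holds.*

*Proof.* Let $g\in\mathcal A$ be separating, and take $\psi$ from Proposition 2.1. It meets the requirements of Section 3. The family $\mathcal H$ is contained in $\mathcal A$, and $\|h\|_{k,\alpha}\le\max\{3,2\|g\|_{k,\alpha}\}$ for all $h\in\mathcal H$. Since $\mathcal A$ is a convex cone, (H1), (H2), and (H3) hold with $f_a=a|_K$. Theorem 3.1 gives (W).

Now suppose that $\mathcal A$ contains no separating function. Fix a dense sequence $\{\phi_j\}$ in $\Phi$. If $f\in\mathcal A$ attains its infimum on $S_+$ at $x$, then $f(x)=f(0)$. Since $\lambda(x)=1$, it follows from (2.2) that $f$ belongs to one of the sets

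$$F_j=\{f\in\mathcal A:f(x)=f(0)\text{ for some }x\in S_+\text{ with }\phi_j(x)>1/2\}.$$

For any $f\in\mathcal A$ and $r>0$, put $\bar f=f+r\phi_j/3$. Then $\bar f\in\mathcal A$ and $d_s(f,\bar f)\le r$. If $d_w(g,\bar f)\le r/12$, $x\in S_+$, and $\phi_j(x)>1/2$, then

$$g(x)-g(0)\ge f(x)-f(0)+\frac r3\phi_j(x)-\frac r6>0.$$

Thus $g\notin F_j$. Each $F_j$ is porous, and (N) follows. □

**Theorem 4.2.** *Let $X=L_p(\mu)$, $1<p<\infty$, be separable and infinite dimensional, with its usual order. Consider the condition*

$$k<p\quad\text{and}\quad k+\alpha\le p. \tag{4.3}$$

1. *The space $\mathcal M^{k,\alpha}$ has property (W) if and only if (4.3) holds or $p$ is an odd integer.*
2. *The space $\mathcal M^{k,\alpha}_{\rm co}$ has property (W) if and only if (4.3) holds.*

*In all remaining cases, (N) holds.*

*Proof.* By Theorem 4.1, we have only to decide when a separating function exists.

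Put $\sigma(s)=(s^+)^p$ and $g(x)=\int\sigma(x)\,d\mu$. This function is convex and increasing, vanishes at $0$, and equals $1$ on $S_+$. Write $p=m+\nu$, where $m$ is an integer and $0<\nu\le1$. Then $|\sigma^{(j)}(s)|\le M|s|^{p-j}$ for $j\le m$, and $\sigma^{(m)}$ is $\nu$-Hölder on $\mathbb R$ with constant $M$, for some $M=M(p)$. Taylor's formula and Hölder's inequality give

$$D^jg(x)(h_1,\dots,h_j)=\int\sigma^{(j)}(x)h_1\cdots h_j\,d\mu\qquad(j\le m),$$

$$\|D^jg(x)\|\le M\|x\|^{p-j},\qquad\|D^mg(x)-D^mg(y)\|\le M\|x-y\|^\nu.$$

Hence $g\in\mathcal M^{k,\alpha}_{\rm co}$ whenever (4.3) holds.

If $p$ is an odd integer, the continuous polynomial

$$Q_p(x)=\int x^p\,d\mu \tag{4.4}$$

is increasing on $X$ and equals $\|x\|^p$ on $X_+$. It is a separating member of every $\mathcal M^{k,\alpha}$.

Finally, if (4.3) fails, then $k\ge p$ or $k+\alpha>p$. By Taylor's formula, every member of $C^{k,\alpha}$ has an expansion of order $p$ at every point. The set $S_+$ contains a disjointly supported sequence, which is equivalent to the unit vector basis of $\ell_p$. Proposition 2.3 therefore excludes convex separating functions, and it excludes all separating functions unless $p$ is an odd integer. □

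For odd exponents, polynomial perturbations suffice.

**Corollary 4.3.** *Let $X$ be as in Theorem 4.2, with $p\ge3$ an odd integer. Let $K\subset B$ be nonempty and closed, and let $f:K\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous with finite infimum. Equip the cone of increasing continuous polynomials on $X$ of degree at most $p$ with the complete metric $d_w$. For all $Q$ outside a σ-porous subset of this cone, the minimization problem for $f+Q$ on $K$ is well posed.*

*Proof.* Apply Theorem 3.1 with $\psi=Q_p$, $f_Q=f+Q$, and $d_s=d_w$. □

In [19], a cost function has to be increasing only on $K$. This convention leads to the same classification in $L_p$. Denote by $\mathcal A(K)$ the space defined like $\mathcal A$, but with monotonicity required only on $K$. It is again a closed convex cone in $C^{k,\alpha}$.

**Theorem 4.4.** *Let $X$ be as in Theorem 4.2, and let $\mathcal A$ be $\mathcal M^{k,\alpha}$ or $\mathcal M^{k,\alpha}_{\rm co}$.*

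1. *If $\mathcal A$ has property (W) and $K\subset B$ is nonempty and closed, then (1.1) is well posed for all $f\in\mathcal A(K)$ outside a set which is σ-porous with respect to $(d_w,d_s)$.*
2. *If $\mathcal A$ has property (N) and $K=\{x\in B:\|x^+\|\ge1/2\}$, then the functions $f\in\mathcal A(K)$ which have even a local minimizer on $K$ form a σ-porous set with respect to $(d_s,d_s)$.*

*Proof.* Since $\mathcal H\subset\mathcal A\subset\mathcal A(K)$, assertion (1) follows from Theorem 3.1 as before.

In case (2), let $f\in\mathcal A(K)$, and fix a disjointly supported sequence $\{e_n\}\subset S_+$. Rescaling $x^+$ and $x^-$ separately shows that the open set $\{x:\|x\|<1,\ \|x^+\|>1/2\}$ is dense in $K$. Consequently, $Df(x)$ is a positive functional for every $x\in K$.

Condition (4.3) fails, so Lemma 2.2 applies to $f$. We claim that $c(x)\le0$ on $K$. For noninteger $p$, this is trivial. For odd $p$, Theorem 4.2 shows that $\mathcal A$ is the convex class, and the lemma gives the claim. For even $p$, the lemma gives it in the interior of $K$. In this case $k\ge p$, so $c(x)=\limsup_nD^pf(x)(e_n,\dots,e_n)/p!$ is continuous in $x$, and the claim extends to $K$.

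Let $x$ be a local minimizer of $f$ on $K$. For small $s>0$, define $t>0$ and $y_n$ by

$$t^p=\big(1-(1-s)^p\big)\|x^+\|^p,\qquad y_n=x-sx^++te_n.$$

Note that $t^p\le ps$. The restrictions of $x$ to the supports of the $e_n$ tend to zero in norm, so $\|y_n^+\|\to\|x^+\|$. Also $y_n^-\le x^-$. Thus, for large $n$,

$$\tilde y_n=\frac{\|x^+\|}{\|y_n^+\|}y_n^+-y_n^-\in K,$$

and $\|\tilde y_n-y_n\|\to0$. By the continuity of $Df$,

$$f(y_n)-f(x+te_n)=-sDf(x)x^++o(s)$$

uniformly in $n$. Local minimality and (2.5) now yield

$$0\le\limsup_n\big(f(y_n)-f(x)\big)\le-sDf(x)x^++o(s).$$

Hence $Df(x)x^+\le0$. With $\{\phi_j\}$ dense in $\Phi$, the function $f$ belongs to one of the sets

$$F_j'=\{f\in\mathcal A(K):Df(x)x^+\le0\text{ for some }x\in K\text{ with }\phi_j(x^+)>1/4\}.$$

For any $f\in\mathcal A(K)$ and $r>0$, put $\bar f=f+r\phi_j/3$, so that $d_s(f,\bar f)\le r$. If $d_s(g,\bar f)\le r/12$, $x\in K$, and $\phi_j(x^+)>1/4$, then

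$$Dg(x)x^+\ge Df(x)x^++\frac r3\phi_j(x^+)-\frac r{12}>0.$$

Therefore each $F_j'$ is porous. □

In a Hilbert space, we can treat every cone for which the norm is monotone. Recall that $X_+$ has a *bounded base* if some $\phi\in X^*$ satisfies $\inf_{S_+}\phi>0$, that is, if there is a linear separating function.

**Lemma 4.5.** *If $X$ is separable and reflexive and $X_+$ has no bounded base, then $S_+$ contains a weakly null sequence.*

*Proof.* Let $\{\phi_j\}$ be dense in $\Phi$, and put $\phi=\sum2^{-j}\phi_j$. Choose $e_n\in S_+$ with $\phi(e_n)\to0$. A subsequence converges weakly to some $e\in X_+$. Then $\phi_j(e)=0$ for all $j$, so $\|e\|=\lambda(e)=0$ by (2.2). □

**Theorem 4.6.** *Let $X$ be a separable Hilbert space with a monotone norm, and let $\mathcal A$ be $\mathcal M^{k,\alpha}$ or $\mathcal M^{k,\alpha}_{\rm co}$. Then (W) holds if $k=1$ or $X_+$ has a bounded base. Otherwise, (N) holds.*

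*Proof.* The function $\lambda^2$ is convex and separating. It is the squared distance to the closed convex set $-X_+$, so its derivative is Lipschitz. Theorem 4.1 thus gives (W) for $k=1$. If there is a bounded base, use a linear separating function instead.

Let $k\ge2$, and suppose that there is no bounded base. The weakly null sequence of Lemma 4.5 has a subsequence equivalent to the unit vector basis of $\ell_2$. Proposition 2.3 with $p=2$ and Theorem 4.1 give (N). □

## 5. Cost functions of arbitrarily high smoothness

We now show that odd exponents are forced in general. The next theorem needs neither separability nor reflexivity. The first step of its proof adapts an argument of Wells for $c_0$ [16]. The other two use the polynomial technique of [5, 8].

**Theorem 5.1.** *Assume that $\mathcal M^{k,0}$ contains a separating function for every $k\ge2$. Then every weakly null sequence in $S_+$ has a subsequence equivalent to the unit vector basis of $\ell_m$ for some odd integer $m\ge3$. If the separating functions can be chosen convex, then $S_+$ contains no weakly null sequence.*

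*Proof. Step 1. Growth of positive sums.* Put

$$\omega(N)=\inf\{\|u_1+\dots+u_N\|:u_1,\dots,u_N\in S_+\}.$$

Take a separating $g\in\mathcal M^{2,0}$. Let $\Delta=\inf_{S_+}g-g(0)$ and $L=\|g\|_{2,0}$. Fix an integer $n>4L/\Delta$, and put $N=n^n$. We claim that $\omega(N)\ge2$.

Suppose that $u_i\in S_+$ and $\|u_1+\dots+u_N\|<2$. We choose sets

$$\{1,\dots,N\}=I_0\supset I_1\supset\dots\supset I_n,\qquad|I_j|=n^{n-j},$$

and write $v_j=\sum_{i\in I_j}u_i$, $y_0=0$, and $y_j=(v_1+\dots+v_j)/n$. All these vectors lie between $0$ and $v_0$, and hence in $U$. Given $I_0,\dots,I_j$, split $I_j$ into $n$ parts of equal size. Take as $I_{j+1}$ a part for which

$$Dg(y_j)v_{j+1}\le\frac1nDg(y_j)v_j\le\frac{2L}n.$$

By Taylor's formula,

$$g(y_{j+1})-g(y_j)\le\frac{2L}{n^2}+\frac L2\Big(\frac2n\Big)^2=\frac{4L}{n^2}.$$

Since $y_n\ge v_n\in S_+$, we obtain $\Delta\le g(y_n)-g(0)\le4L/n$. This contradiction proves the claim.

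A sum of $N$ positive vectors, each of norm at least $\rho>0$, dominates $\rho$ times a sum of $N$ elements of $S_+$. Its norm is therefore at least $2\rho$. By induction,

$$\omega(N^i)\ge2^i\qquad(i=1,2,\dots). \tag{5.1}$$

*Step 2. An upper estimate.* Fix $k\ge2$ with $2^k>N$. Now let $g$ be a separating member of $\mathcal M^{k,0}$, with $\Delta=\inf_{S_+}g-g(0)$ and $L=\|g\|_{k,0}$. Let $\{e_n\}\subset S_+$ be weakly null.

Let $m$ be the largest integer not exceeding $k$ such that

$$P(e_n)\to0\quad\text{for every continuous $j$-homogeneous polynomial $P$ on $X$, }1\le j<m. \tag{5.2}$$

Then $m\ge2$. If $m<k$, we pass to a subsequence and fix a continuous symmetric $m$-linear form $\Lambda$ such that

$$\Lambda(e_n,\dots,e_n)\ge1\quad\text{for all }n. \tag{5.3}$$

From now on $m$ is fixed. Both (5.2) and (5.3) are inherited by subsequences.

By (5.2) and the continuity of the derivatives of $g$, the functions

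$$R_n(y)=\sum_{1\le j<m}|D^jg(y)(e_n,\dots,e_n)|$$

tend to zero uniformly on compact subsets of $U$. Passing to a subsequence, we may assume that $R_n\le2^{-n-1}\Delta$ on $B\cap\operatorname{span}\{e_1,\dots,e_{n-1}\}$ for every $n\ge1$.

Consider a finite sum $\sum t_ie_i$ of norm $1$ with $t_i\ge0$. By monotonicity of the norm, $t_i\le1$ and all partial sums belong to $B$. Apply Taylor's formula between consecutive partial sums and add the results. This gives

$$\Delta\le g\Big(\sum t_ie_i\Big)-g(0)\le\frac\Delta2+L\sum t_i^m.$$

By homogeneity, and by separating the positive and negative coefficients, there is $M>0$ such that

$$\Big\|\sum t_ie_i\Big\|\le M\|t\|_m \tag{5.4}$$

for every finitely supported real sequence $t$. Together with (5.1), this gives $2^i\le MN^{i/m}$ for all $i$. Hence $2^m\le N<2^k$. Thus $m<k$, and (5.3) is available.

*Step 3. A lower estimate.* For fixed indices $i_1,\dots,i_{m-j}$ with $1\le j<m$, property (5.2) gives

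$$\Lambda(e_{i_1},\dots,e_{i_{m-j}},e_n,\dots,e_n)\to0\quad\text{as }n\to\infty.$$

We can therefore choose a further subsequence, inductively, so that the sum of $|\Lambda(e_{i_1},\dots,e_{i_m})|$ over all nonconstant tuples $(i_1,\dots,i_m)$ is at most $1/2$.

Let $t$ be finitely supported with $\|t\|_m=1$. Put $x=\sum t_ie_i$ and $y=\sum|t_i|e_i$. By (5.3) and (5.4),

$$\frac12=\sum|t_i|^m-\frac12\le\Lambda(x,x,y,\dots,y)\le\|\Lambda\|M^{m-2}\|x\|^2.$$

Together with (5.4), this shows that $\{e_n\}$ is equivalent to the unit vector basis of $\ell_m$.

The separating function $g$ has an expansion of order $m$ at every point. By Proposition 2.3, $m$ is odd and $g$ is not convex. This proves both assertions. □

**Corollary 5.2.** *Let $X$ be separable and reflexive.*

1. *The spaces $\mathcal M^{k,0}_{\rm co}$ have property (W) for all $k\ge2$ if and only if $X_+$ has a bounded base.*
2. *Suppose that $X$ is infinite dimensional and is ordered coordinatewise by a normalized $1$-symmetric basis. The spaces $\mathcal M^{k,0}$ have property (W) for all $k\ge2$ if and only if this basis is equivalent to the unit vector basis of $\ell_m$ for some odd integer $m\ge3$.*

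*Proof.* By Theorem 4.1, property (W) is equivalent to the presence of a separating function.

In (1), a bounded base provides a linear separating function. The converse follows from Theorem 5.1 and Lemma 4.5.

In (2), the basis is weakly null and is equivalent to each of its subsequences, so Theorem 5.1 gives necessity. For sufficiency, the polynomial $\sum_ix_i^m$ is continuous, increasing, and separating. □
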